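# ConCerNet Revisited: Minimizers of the Square Ratio Loss Recover the Conservation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

ConCerNet learns an unknown conserved quantity $g$ by minimizing a square ratio loss. Its main theorem starts from a representation that is already a bi-Lipschitz function of $g$ and asserts minimality along certain lines. We prove recovery results that assume no relation between the representation and $g$. For any number of conservation laws and $m$ outputs, every local minimizer is a function of $g$ outside at most $m+1$ neighborhoods of level sets. Under a volume condition there are no exceptions, and the minimum is attained. For a scalar law with continuous positive density and small neighborhoods, every scalar global minimizer is a strictly monotone, bi-Lipschitz function of $g$. We also show that the original theorem is false as stated, correct it, and extend it to perturbations of arbitrary size, with sharp thresholds on a family of examples.

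## 1 Introduction

A conservation law can be learned by asking states with nearly equal conserved values to have nearly equal representations. Zhang et al. (2023) built ConCerNet on this idea and analyzed a population objective, the Integral Square Ratio Loss (ISRL). Their Theorem 4.9 concerns a representation $h=\phi\circ g$ with $\phi$ bi-Lipschitz. It states that the loss increases along $h+tu$ for small $t$ whenever $u\ne0$ and $\mathbb E[u\mid g]=0$.

This does not say what minimization finds. It allows minimizers unrelated to $g$, and it allows the minimum not to exist. We therefore ask:

> **Q1:** *Must a local minimizer of the loss be a function of the conserved quantity?*

A function of $g$ can still merge different level sets, so there is a second question:

> **Q2:** *Does a global minimizer have exactly the level sets of the conserved quantity?*

Our contributions are the following.

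1. We answer **Q1** without any condition on the neighborhood size, up to $m+1$ exceptional neighborhoods. A volume condition removes the exceptions and gives existence.
2. We show that continuous scalar second-order stationary points are exact first integrals, for any number of conservation laws.
3. We answer **Q2** positively for a scalar law with continuous positive density. The bi-Lipschitz hypothesis of Zhang et al. becomes a conclusion.
4. We give a counterexample to their theorem and replace it by a global inequality with quadratic growth near $h$.

## 2 Background and Related Work

### 2.1 Contrastive Learning

Several contrastive objectives are minimized by eigenfunctions of the positive-pair operator (HaoChen et al., 2021; Johnson et al., 2022). ISRL averages ratios whose denominators depend on the anchor. Its stationarity equation is nonlinear, and those spectral characterizations do not apply.

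### 2.2 Spectral Recovery of Latent Coordinates

The closest analogues of our results concern quadratic objectives. Monotonicity in a latent coordinate is known for slow feature analysis (Sprekeler et al., 2014) and spectral seriation (Atkins et al., 1998; Natik & Smith, 2021). From seriation we borrow the idea of differentiating the stationarity equation to obtain a positive operator. Replacing a profile $\psi$ by $\int|\dot\psi|$ is also classical for Rayleigh quotients. Our volume conditions resemble the degree condition of von Luxburg et al. (2008), and we use an elementary case of the nonlocal-to-local limit of Bourgain et al. (2001).

### 2.3 Learning with Conserved Properties

Ha & Jeong (2021) learn invariants with a variance loss and show that it discourages constant solutions. Ray (2026) analyzes variance minimization combined with symbolic extraction. We know of no result on the minimizers of ISRL beyond Zhang et al. (2023). Like them, we use needle variations from optimal control.

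## 3 Setting: The Square Ratio Loss

Let $\mathcal X\subset\mathbb R^n$ be compact and convex with positive volume. Integrals over $\mathcal X$ use the uniform probability measure $\mu$. Let $g:\mathcal X\to\mathbb R^k$ be Borel, with law $\nu$ of infinite support. Every nonconstant continuous $g$ qualifies. A prime denotes evaluation at a second point, never a derivative.

For $\epsilon>0$, a **preimage** is a set $\{x:|g(x)-y|\le\epsilon\}$. Put
$$K(x,x')=\mathbf 1\{|g-g'|\le\epsilon\},\qquad Kf(x)=\int K(x,x')f'\,d\mu',\qquad d=K1.$$
Let $d_-$ and $d_+$ be the essential infimum and supremum of the preimage volume $d$. For nonconstant $h\in\mathcal F=L^2(\mu;\mathbb R^m)$, ISRL divided by the volume of $\mathcal X$ is
$$L(h)=\int\frac{\int K|h-h'|^2\,d\mu'}{\int|h-h'|^2\,d\mu'}\,d\mu .$$

The loss is invariant under translation and scaling of $h$. We call $h$ **normalized** if $\int h=0$ and $\int|h|^2=1$. For such $h$, define
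$$D(z)=1+|z|^2,\quad w(z)=\frac1{D(z)},\quad N_x(z)=\int K|z-h'|^2d\mu',\quad r_x(z)=N_x(z)w(z)\in[0,1].$$
Without an argument, these are evaluated at $z=h(x)$, so $L=\int r$. Set $\lambda=\int rw$ and $v=KD$. Normalization and Cauchy–Schwarz give
$$v\le2,\qquad Kw\ge d^2/v.\tag{1}$$
The first-order cost of assigning the value $z$ to the state $x$ is
$$\Phi_x(z)=r_x(z)+\int\big(K(x,x')-r'\big)w'\,|z-h'|^2\,d\mu'.\tag{2}$$
It depends on $x$ only through $g(x)$, but need not be convex.

## 4 Theory

**Definition 4.1.** Following Zhang et al., let $\mathcal F_{inj}(g)$ consist of the elements of $\mathcal F$ of the form $\phi\circ g$. Let $\mathcal F_{skew}(g)=\{u\in\mathcal F:\mathbb E[u\mid g]=0\}$.

**Definition 4.2.** A **local minimizer** minimizes $L$ on an $L^2$ neighborhood. A nonconstant $h$ is **stable** if, for every $u\in\mathcal F$, the map $t\mapsto L(h+tu)$ has zero first derivative and nonnegative second derivative at $0$. Local minimizers are stable.

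The two assumptions used below are stated after the theorem. All proofs are in Appendix A.

**Theorem 4.3 (recovery).**

**(a)** For all $k,m\ge1$ and $\epsilon>0$, every local minimizer satisfies $h=\mathbb E[h\mid g]$ almost everywhere outside a union of at most $m+1$ preimages.

**(b)** Let $m=1$ and $d<1$ almost everywhere. After removal of a null set, a stable $h$ takes at most five values on each level set of $g$. If $h$ is continuous, it is conserved by every locally Lipschitz vector field on the interior of $\mathcal X$ whose flow conserves $g$.

**(c)** Under Assumption 4.4, $L$ attains its minimum and every local minimizer belongs to $\mathcal F_{inj}(g)$.

**(d)** Under Assumption 4.5, there are $\epsilon_0,c>0$ such that, for $\epsilon<\epsilon_0$, every global minimizer equals $\phi\circ g$ with $\phi$ strictly monotone and bi-Lipschitz. Its squared correlation with $g$ is at most $1-c$.

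**Assumption 4.4.** We have $d_+\le1/120$ and $\epsilon^2d_+\le c_0d_-^2$. The constant $c_0>0$ is defined in A.1 and depends only on $\nu$ and $m$.

**Assumption 4.5.** We have $k=m=1$, and $\nu$ is carried by a compact interval on which it has a continuous positive density $\rho$.

**Remark 4.6.** Assumption 4.5 gives $d_\pm\asymp\epsilon$, so it implies Assumption 4.4 for small $\epsilon$. If only $d_+\le1/120$ is assumed, a normalized local minimizer still belongs to $\mathcal F_{inj}(g)$ provided $1+|h|^2\le c_0d_-/(\epsilon^2d_+)$. When preimage volumes are comparable, this allows any $k$ and outputs of size up to a constant times $1/\epsilon$.

The next result strengthens the conclusion of Zhang et al. directly.

**Theorem 4.7 (growth).** Let $h\in\mathcal F_{inj}(g)$ be normalized, with $|h-h'|\le C_1|g-g'|$, and let $u\in\mathcal F_{skew}(g)$.

**(a)** If $8C_1^2\epsilon^2d_+\le d_-^2$, then, whatever the size of $u$,
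$$L(h+u)\ge L(h)+\frac{d_-^2}{4}\,\frac{\|u\|^2}{1+\|u\|^2}.$$

**(b)** If $1+|h|^2\le M$ and $8MC_1^2\epsilon^2d_+\le d_-$, then
$$L(h+u)\ge L(h)+\frac{d_-}{4M}\|u\|^2\qquad\text{whenever }\|u\|^2\le Md_-/2.$$

## 5 Examples

### 5.1 Simple Conservation Examples

The spring-mass energy $g=x_1^2+x_2^2$ has a uniform law on a centered disc. Theorem 4.3(d) therefore shows that, for small $\epsilon$, minimization recovers exactly its circular level sets.

More generally, let $g$ be scalar with null level sets and distribution function $F$. Then $F\circ g$ is uniform, so the same theorem applies when neighborhoods are measured by rank.

### 5.2 Larger Systems

**Proposition 5.1.** Let $\mathcal X$ be the centered ball of radius $R$ in $\mathbb R^n$, and let $g=(|x|/R)^{n/\alpha}$ with $1\le\alpha<n$. For all sufficiently small $\epsilon$, the following hold on $g+\mathcal F_{skew}(g)$.

1. If $\alpha<3/2$, then $g$ is the unique global minimizer. If $\alpha>3/2$, it is not a global minimizer.
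2. If $\alpha<3$, then $g$ is a strict local minimizer. If $\alpha>3$, it is a strict local maximizer along some line.

For large $R$ and small $\epsilon$, the choice $h=g$ satisfies every hypothesis of Theorem 4.9 of Zhang et al.

Taking $n=8$ and $\alpha=4$ shows that their theorem fails for the energy of four harmonic oscillators. Their proof uses a single preimage for all anchors, which hides the dependence on $d_-$.

## 6 Discussions

### 6.1 Learned Invariants vs. Exact Conservation Laws

Zhang et al. observed nearly affine dependence on $g$ and left convergence to linear functions open. Under Assumption 4.5, Theorem 4.3(d) shows that global minimizers of ISRL do not become affine as $\epsilon\to0$. They do recover the level sets, which are the sets that the projected dynamics should preserve.

### 6.2 Limitations

Our results concern the population loss on function space. They do not cover finite samples, network parameter spaces, or convergence of gradient descent. Parts (a) and (b) of Theorem 4.3 do not assert existence, and we do not know whether the exceptional preimages in (a) can occur.

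## 7 Conclusion

Minimizing the square ratio loss produces functions of the true invariant when no preimage is too thin. For a regular scalar invariant it recovers the level sets exactly. Without a volume condition, even the true invariant can be unstable along level sets.

## References

- Atkins, J. E., Boman, E. G., and Hendrickson, B. A spectral algorithm for seriation and the consecutive ones problem. *SIAM J. Comput.*, 1998.
- Bourgain, J., Brezis, H., and Mironescu, P. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, 2001.
- Ha, S. and Jeong, H. Discovering conservation laws from trajectories via machine learning. arXiv:2102.04008, 2021.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. arXiv:2106.04156, 2021.
- Johnson, D. D., El Hanchi, A., and Maddison, C. J. Contrastive learning can find an optimal basis for approximately view-invariant functions. arXiv:2210.01883, 2022.
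- Natik, A. and Smith, A. Consistency of spectral seriation. arXiv:2112.04408, 2021.
- Ray, R. D. From data to laws: Neural discovery of conservation laws without false positives. arXiv:2603.20474, 2026.
- Sprekeler, H., Zito, T., and Wiskott, L. An extension of slow feature analysis for nonlinear blind source separation. *JMLR*, 15:921–947, 2014.
- von Luxburg, U., Belkin, M., and Bousquet, O. Consistency of spectral clustering. *Ann. Statist.*, 2008.
- Zhang, W., Weng, T.-W., Das, S., Megretski, A., Daniel, L., and Nguyen, L. M. ConCerNet: A contrastive learning based framework for automated conservation law discovery and trustworthy dynamical system prediction. *ICML*, 2023. arXiv:2302.05783.

## A Supplementary Proofs

Throughout, $h$ is normalized.

### A.1 The second variation

The integrand of $L(f)$ is $\|K(x,\cdot)a\|^2/\|a\|^2$ at $a=f(x)-f(\cdot)$, where $\|a\|^2\ge\operatorname{Var}f$. Locally, its first two derivatives in a direction $u$ are $O(1+|u(x)|^2)$. By dominated convergence, $L$ is $C^2$ on finite-dimensional affine subspaces, away from constants.

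Write $\Delta f=f-f'$. If $\int u=0$ and $\int h\cdot u=0$, the denominator for $h+tu$ is $D+2t\,h\cdot u+t^2(|u|^2+\|u\|^2)$. Expanding, the coefficient of $t^2$ in $L(h+tu)$ is
$$Q(u)=\iint Kw\,\big|\Delta u-2w(h\cdot u)\Delta h\big|^2-\int rw|u|^2-\lambda\|u\|^2.\tag{3}$$

Fix an $(m+3)$-dimensional space $V$ of bounded Lipschitz functions that embeds in $L^2(\nu)$. Choose $\Lambda\ge1$ such that $\|\chi\|_\infty,\operatorname{Lip}\chi\le\Lambda\|\chi\|_{L^2(\nu)}$ on $V$. Define
$$C_*=6(m+1)\Lambda^4,\qquad c_0=1/(145C_*).$$

**Lemma A.1.** Every stable $h$ satisfies $\lambda\le C_*\epsilon^2d_+$. Also, $\inf L\le\Lambda^2\epsilon^2d_+$.

*Proof.* Choose $\chi=\chi(g)$ from $V$, of unit norm, with $\int\chi=0$, $\int\chi h=0$ and $\int\chi|h|^2=0$. The function $\chi e_1$ gives the bound on $\inf L$.

Put $T_0=h$, $T_j=e_j$ for $1\le j\le m$, and $u_j=\chi T_j$. Formula (3) applies to each $u_j$, and
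$$\Delta u_j-2w(h\cdot u_j)\Delta h=\chi\theta_j\Delta h+T_j'\Delta\chi,$$
where $\theta_0=1-2w|h|^2$ and $\theta_j=-2wh_j$. We have $\sum_j\theta_j^2=1$ and $\sum_j|T_j|^2=m+|h|^2\ge D$. In $\sum_jQ(u_j)$, the term $\iint Kw\chi^2|\Delta h|^2=\int r\chi^2$ is therefore absorbed by the middle terms of (3).

Let
$$S=\iint K(\Delta\chi)^2(m+|h'|^2)\le(m+1)\Lambda^2\epsilon^2d_+.$$
Since $\iint Kw^2|\Delta h|^2=\lambda$, Cauchy–Schwarz gives
$$0\le\sum_jQ(u_j)\le2\Lambda\sqrt{\lambda S}+S-\lambda.$$
Hence $\lambda\le6\Lambda^2S$. ∎

### A.2 Proof of Theorem 4.3(a)

**Needle variations.** Let $f=h$ outside a set $A$ of measure $O(t)$, with $h$ and $f$ bounded on $A$ uniformly in $t$. Define
$$q(z)=\int_A\big(|z-f'|^2-|z-h'|^2\big)d\mu',\qquad q_x(z)=\int_AK\big(|z-f'|^2-|z-h'|^2\big)d\mu'.$$
These are affine in $z$, with coefficients $O(t)$. Set $\eta_x=(q_x-r_xq)w$ as a function of $z$. Uniformly in $x$ and $z$,
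$$\frac{N_x+q_x}{D+q}=r_x+\eta_x-\eta_xqw+O(t^3).$$
Evaluate at $z=f(x)$, integrate, and apply Fubini to $\int\eta_x(h)$. This gives
$$L(f)-L(h)=\int_A[\Phi_x(f)-\Phi_x(h)]+\int_A[\eta_x(f)-\eta_x(h)]-\int\eta_x(h)q(h)w+O(t^3).\tag{4}$$
The second and third terms are $O(t^2)$. Now let $h$ be a local minimizer. Taking $f$ equal to a fixed rational vector on small sets shows that
$$h(x)\text{ minimizes }\Phi_x\text{ for almost every }x.\tag{5}$$

**Splits.** The functions $N_x$ and $\Phi_x$ depend continuously on the bounded vector
$$p(x)=\big(d,\ Kh,\ K|h|^2,\ Kw,\ K(wh)\big)(x),$$
which is a function of $g(x)$. Let $X\sim\mu$, and let $\tilde X$ be a conditionally independent copy given $g(X)$. A *split* is a point $(y,p,z_1,z_2)$ with $z_1\ne z_2$ in the support of the law of
$$\big(g(X),p(X),h(X),h(\tilde X)\big).$$
Exchanging $z_1$ and $z_2$ gives another split. Closed conditions pass to the support. In particular, both $z_i$ minimize the function $\Phi$ determined by $p$, and $p$ obeys $d_-\le d\le d_+$ and the moment inequalities used below.

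Write $\tilde X=T(g(X),U)$, with $U$ uniform and independent of $X$. Fix a split and $\tau>0$. By Fubini, some value $U=\omega$ gives a function $f(x)=h(T(g(x),\omega))$ and a set of positive measure on which $\Phi_x(f)=\Phi_x(h)$ and $(g,p,h,f)$ is within $\tau$ of the split. We call replacing $h$ by $f$ on a subset of this set a *flip*. For flips, the first term of (4) vanishes.

**Counting splits.** Suppose $m+2$ splits have locations $y_j$ at mutual distances greater than $\epsilon$. The affine functions
$$q^j(z)=|z-z_2^j|^2-|z-z_1^j|^2$$
satisfy a nontrivial relation $\sum a_jq^j=0$. By exchanging endpoints, we may assume $a_j\ge0$.

Flip sets $A_j$ of measure $ta_j$. For small $\tau$, the kernel $K$ equals one within each set and zero between different sets. Coefficientwise, $q=O(t\tau)$, and $q_x=ta_jq^j+O(t\tau)$ for $x\in A_j$. Thus (4) gives
$$\frac{L(f)-L(h)}{t^2}=-\sum_ja_j^2|z_1^j-z_2^j|^2\big(w(z_1^j)+w(z_2^j)\big)+O(\tau)+O(t).$$
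This is negative for small $\tau$ and $t$, a contradiction.

A maximal separated family of split locations therefore has at most $m+1$ members. Its closed $\epsilon$-balls cover all split locations. Outside their preimages $h(X)=h(\tilde X)$ almost surely, which proves (a). ∎

### A.3 Proof of Theorem 4.3(b)

Define $\Phi^f_x$ for any nonconstant $f$ by (2), using $D^f(z)=\int|z-f'|^2$. The chain rule and Fubini give
$$dL(f)[u]=\int\partial_z\Phi^f_x(f(x))\,u(x)\,d\mu.\tag{6}$$
So $h(x)$ is almost everywhere a root of $D(z)^2\partial_z\Phi_x(z)$. This polynomial has degree at most five and depends only on $g(x)$.

It remains to treat the set where $\Phi_x$ is constant. There $r_x$ is a bounded polynomial, so $r_x\equiv d(x)$. Cover this set by countably many $g$-measurable subsets $A$ with $\operatorname{diam}g(A)\le\epsilon$, and fix one of positive measure.

Let $u\in L^2$ be supported in $A$, with $\mathbb E[u\mid g]=\mathbb E[uh\mid g]=0$. Differentiate (6) at $h$ in a direction $b$. The term containing $\partial_z^2\Phi_x$ vanishes on $A$. The variation of the polynomial part of (2) integrates to zero by the two conditions on $u$. The Hessian is therefore
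$$B(u,b)=2\iint u(x)\big(K-d(x)\big)\,\partial_z\big[(h'-z)w(z)\big]_{z=h(x)}\,b'.$$
In particular $B(u,u)=0$. Since $B$ is positive semidefinite, $B(u,\mathbf 1_A)=0$. If $a$ is the mean of $h$ on $A$ and $\xi(z)=\partial_z[(a-z)w(z)]$, this says
$$\int(1-d)\,u\,\xi(h)=0.$$

Take $u=\mathbf 1_A(\xi(h)-a_0(g)-a_1(g)h)$, the residual of conditional least squares regression on $1$ and $h$. Then $\int(1-d)u^2=0$, so $u=0$. The polynomial $D(z)^2(\xi(z)-a_0-a_1z)$ has degree at most five, and it is nonzero because $\xi$ is not affine. This proves the first assertion.

The flow $\varphi_t$ of a locally Lipschitz field preserves null sets. By Fubini, for almost every $x$ the function $t\mapsto h(\varphi_t x)$ lies in a fixed finite set for almost all small $t$. If $h$ is continuous, this function is constant. Continuity in $x$ extends the conclusion to every trajectory. ∎

### A.4 Proof of Theorem 4.3(c) and Remark 4.6

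**Lemma A.2.** At a split of a local minimizer with $0<d\le1/120$, we have $\lambda\ge d^2/(72v)$.

*Proof.* Write $D_i=D(z_i)$, $r_i=r(z_i)$ and $P=D_1D_2$. Let
$$q^0(z)=-2(z_2-z_1)\cdot(z-\bar z),\qquad \bar z=(z_1+z_2)/2.$$
Flip a single set $A$ of measure $t$. Coefficientwise,
$$q=tq^0+O(t\tau),\qquad q_x=(K\mathbf 1_A)(x)\,q^0+O(t\tau),$$
and $q_x=q$ on $A$. Up to $O(t^2\tau)$, the second term of (4) equals $-t^2|z_1-z_2|^2\sum_i(1-r_i)/D_i$, and the third is at most $t^2\int rw^2q^0(h)^2$.

Since $|z-\bar z|^2\le D(z)D(\bar z)$, we have $w(z)q^0(z)^2\le2|z_1-z_2|^2(D_1+D_2)$. Letting $t\to0$ and then $\tau\to0$ gives
$$\frac{1-r_1}{D_1}+\frac{1-r_2}{D_2}\le2\lambda(D_1+D_2).\tag{7}$$

The polynomial part of $\Phi$ has leading term $\gamma|z|^2$, where $\gamma=Kw-\lambda\le d$. Also $r(z)\le2d+2w(z)$, so $r(z)\le2d+1/4$ when $|z|^2\ge7$. If $|z_i|^2<7$, compare $\Phi(z_i)$ with the average of $\Phi(z_i\pm a)$, where $|a|^2=28$. In either case $r_i\le30d+1/4\le1/2$. Thus (7) implies
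$$4\lambda P\ge1.\tag{8}$$

Suppose $\lambda<d^2/(72v)$. Then (1) gives $\gamma\ge d^2/(2v)$. Parametrize the line through $z_1,z_2$ as $z=b+se$, with $b\perp e$ and $|e|=1$. On this line, $D(\Phi-\min\Phi)$ is a nonnegative quartic with two distinct zeros $s_1,s_2$. Hence
$$D(\Phi-\min\Phi)=\gamma(s-s_1)^2(s-s_2)^2.$$
Modulo $D$, the left side is $K|h|^2-d-2z\cdot Kh$. Evaluate at the complex root $s=i\sqrt{1+|b|^2}$ of $D$ and take absolute values:
$$\gamma P\le v+2\sqrt{1+|b|^2}\,|Kh|\le v+2P^{1/4}\sqrt{dv}.$$
For $\zeta=P^{1/4}\sqrt{d/v}$, this gives $\zeta^4\le2+4\zeta$, so $\zeta<\sqrt3$. Then $4\lambda P<v/2\le1$, contradicting (8). ∎

**Local minimizers.** Under Assumption 4.4, Lemma A.1 gives $\lambda\le d_-^2/145$. A split would give $\lambda\ge d_-^2/144$. There are therefore no splits, and $h\in\mathcal F_{inj}(g)$.

For Remark 4.6, put $M=c_0d_-/(\epsilon^2d_+)$. Then $v\le Md$, so a split would give $\lambda\ge d_-/(72M)>C_*\epsilon^2d_+$. This contradicts Lemma A.1.

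**Existence.** We use relaxation by Young measures. Work on $\mathcal X\times[0,1]$, with $g$ independent of the last coordinate. This leaves $\nu$, $d_\pm$ and $c_0$ unchanged. Every probability measure on $\mathbb R^k\times\mathbb R^m$ with first marginal $\nu$ is now the law of some $(g,h)$.

Let $h_j$ be a normalized minimizing sequence, and suppose $|h_j|^2$ is not uniformly integrable. Along a subsequence there are sets $A_j$ and a fixed $s\in(0,1/2]$ with
$$\mu(A_j)\to0,\qquad\int_{A_j}|h_j|^2=s.$$
Then $\int_{A_j}|h_j|\to0$. Put $f_j=h_j\mathbf 1_{A_j^c}$ and $\kappa=K(\mathbf 1_{A_j}|h_j|^2)$. With $N,D,r,w$ computed from $h_j$, the integrand of $L(f_j)$ is, uniformly outside $A_j$,
$$\frac{N-\kappa}{D-s}+o(1)\le r+2srw-\kappa w+o(1).$$
All these terms are bounded, so $A_j$ contributes $o(1)$. By (1), $\int\kappa w\ge sd_-^2/2$. Therefore
$$L(f_j)\le L(h_j)+s\big(2L(h_j)-d_-^2/2\big)+o(1).$$
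This is impossible, since $\inf L\le d_-^2/145$ by Lemma A.1.

The laws of $(g,h_j)$ thus have a weak subsequential limit $\pi$ whose second marginal is normalized. The functional
$$\iint K(y,y')w(z)|z-z'|^2\,d\pi\,d\pi$$
is lower semicontinuous along this subsequence. To see this, truncate the continuous factor and approximate $K$ in $L^1(\nu\otimes\nu)$ by bounded continuous functions. The approximation error is uniform because the first marginal is fixed.

So $\pi$ gives a global minimizer on the enlarged space. By the previous step it is a function of $g$, and hence also a minimizer on $\mathcal X$. ∎

### A.5 Proof of Theorem 4.3(d)

Rescale the interval to $I=[0,1]$ and put $W_y=I\cap[y-\epsilon,y+\epsilon]$. Integrals over subsets of $I$ use Lebesgue measure. Constants are independent of $\epsilon$, and $o(1)$ terms are uniform in position.

By part (c), a global minimizer is $h=\phi\circ g$. Put $\beta=\int rwh\,d\mu$. Lemma A.1 gives $\lambda,|\beta|\le L\le C\epsilon^3$. Substituting $\phi=\sinh\psi$ and symmetrizing gives $L=\iint KG(\psi,\psi')\rho\rho'$, where
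$$G(s,s')=\tfrac12(\sinh s-\sinh s')^2(\operatorname{sech}^2s+\operatorname{sech}^2s')=4\tau^2\frac{1+S^2\tau^2}{(1-S^2\tau^2)^2}.$$
Here $\delta=s-s'$, $\tau=\tanh(\delta/2)$ and $S=\tanh((s+s')/2)$. Thus $G\ge c\min(\delta^2,1)$, and $G-\delta^2$ is $\delta^4$ times a smooth function. On bounded sets its partial derivatives satisfy
$$G_1=\delta(2+O(\delta^2)),\qquad G_{11}=2+O(\delta^2),\qquad G_1+G_2=O(\delta^4).\tag{9}$$

**Step 1: small oscillation.** Divide $I$ into equal cells $I_j$ of length between $\epsilon/4$ and $\epsilon/2$. Averaging over independent choices of a point in each cell gives values $a_j$ of $\psi$ with
$$\sum_jG(a_j,a_{j+1})+\frac1\epsilon\sum_j\int_{I_j}G(\psi,a_j)\le\frac{CL}{\epsilon^2}\le C\epsilon.$$
For small $\epsilon$, it follows that $|a_i-a_j|\le C\sqrt{\epsilon|i-j|}\le C$. Moreover, $|\psi-a_j|\le1$ on $I_j$ outside a set of total measure $O(\epsilon^2)$. Since $\nu(|\phi|\le2)\ge3/4$, the $a_j$ are uniformly bounded.

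Let $A(y)=\sinh a_j$ on $I_j$. Now $G(\psi,a_j)\ge c(\phi-\sinh a_j)^2$, so
$$\int_{W_y}(\phi'-A(y))^2dy'\le C\epsilon^2\qquad\text{for every }y.$$
Hence $v\le C\epsilon$, and $Kw\ge c\epsilon$ by (1). After dropping an additive constant,
$$\Phi_y(z)=\int_{W_y}(z-\phi')^2(w(z)+w')\rho'\,dy'-\lambda z^2+2\beta z.$$
This satisfies $\Phi_y(A(y))\le C\epsilon^2$ and $\Phi_y(z)\ge c\epsilon(z-A(y))^2-C\epsilon^2$. All its minimizers are therefore within $C\sqrt\epsilon$ of $A(y)$.

By (5), we may modify $\phi$ on a null set so that $\phi(y)$ is always a minimizer. Then $|\psi|\le C$, and $|\psi-\psi'|\le C\sqrt\epsilon$ whenever $K=1$.

**Step 2: two equations for the derivative.** Let $\Psi(y,s)=\frac12\Phi_y(\sinh s)$. Within $O(\sqrt\epsilon)$ of $s=\psi(y)$, (9) gives
$$\partial_s^2\Psi=(2+o(1))\rho(y)|W_y|>0.$$
So the minimizer is unique, and hence continuous in $y$. The implicit function theorem now shows that $\psi$ is $C^1$ except possibly at $\epsilon$ and $1-\epsilon$, with bounded derivative $\dot\psi$. Differentiating $\partial_s\Psi(y,\psi(y))=0$ gives
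$$\dot\psi(y)=\alpha_+(y)\int_y^{y+\epsilon}\dot\psi+\alpha_-(y)\int_{y-\epsilon}^y\dot\psi.\tag{10}$$
Here $\alpha_\pm=(1+o(1))/|W_y|$ when $y\pm\epsilon\in I$. Otherwise the corresponding term is absent.

Put $b=\rho\cosh\psi\,(\beta-\lambda\phi)$. Multiply $\partial_s\Psi=0$ by $\rho$, integrate over $[0,Y]$, and symmetrize:
$$J(Y):=-\iint_{y<Y<y'}KG_1\rho\rho'=\int_0^Yb+\frac12\iint_{y,y'<Y}K(G_1+G_2)\rho\rho'.\tag{11}$$
Step 1 and (9) give $|J|\le C\epsilon^3$. Writing $\psi'-\psi=\int_y^{y'}\dot\psi$ also gives, for $Y\in I_\epsilon=(\epsilon,1-\epsilon)$,
$$J(Y)=\int\kappa_Y(t)\dot\psi(t)\,dt,\qquad\kappa_Y(t)=(1+o(1))\rho(Y)^2(\epsilon-|t-Y|)_+^2.\tag{12}$$

**Step 3: a positive contraction.** For $y\in I_\epsilon$, subtract $\theta\epsilon^{-3}\kappa_y$ from the kernel in (10). For a small fixed $\theta>0$, the resulting operator $T$ has a nonnegative kernel, and
$$\dot\psi=T\dot\psi+\theta\epsilon^{-3}\mathbf 1_{I_\epsilon}J.$$
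On $I_\epsilon$ we have $T1\le1-c$. For $y<\epsilon$ we have $T1=(1+o(1))\epsilon/(\epsilon+y)$, and similarly at the other end. Thus $T1\le1+o(1)$ throughout, and $T1\le1-c$ on $[\epsilon/4,1-\epsilon/4]$. From each remaining point, at least three quarters of the integration interval lies in this last set. Hence $\|T^2\|_{\infty\to\infty}\le1-c/2$, and
$$\dot\psi=\theta\epsilon^{-3}\sum_{j\ge0}T^j(\mathbf 1_{I_\epsilon}J).\tag{13}$$
In particular $|\dot\psi|\le C$. Returning to (11) and using $J(1)=0$, we obtain
$$J(Y)=\int_0^Yb+O(\epsilon^5Y)=-\int_Y^1b+O(\epsilon^5(1-Y)).\tag{14}$$

**Step 4: the limit is monotone.** Consider any sequence of global minimizers with $\epsilon\to0$. Along a subsequence, $\psi\to\psi_0$ uniformly, $\dot\psi\to\dot\psi_0$ weak-*, and $\epsilon^{-3}(\lambda,\beta)\to(\lambda_0,\beta_0)$. The function $\sinh\psi_0$ is normalized under $\nu$.

For uniformly bounded and uniformly Lipschitz profiles with $\sinh\psi$ normalized,
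$$\epsilon^{-3}L=\int_{-1}^1\int_{y,\,y+\epsilon t\in I}\rho(y)^2\Big(\frac{\psi(y+\epsilon t)-\psi(y)}\epsilon\Big)^2dy\,dt+o(1).$$
For a fixed profile this tends to $\mathcal E(\psi)=\frac23\int\rho^2\dot\psi^2$. Along our subsequence its lower limit is at least $\mathcal E(\psi_0)$, by weak lower semicontinuity and Fatou's lemma. So $\psi_0$ minimizes $\mathcal E$ among Lipschitz profiles with $\sinh\psi$ normalized.

We encode both normalization constraints in one translation-invariant expression. Let $\psi_1,\psi_2,\psi_3$ be the values of a profile at three independent samples from $\nu$, and set
$$\Gamma(\psi)=\mathbb E\big[\cosh(2\psi_1-\psi_2-\psi_3)-3\cosh(\psi_2-\psi_3)\big].$$
Translate $\psi$ so that $\mathbb Ee^\psi=\mathbb Ee^{-\psi}=:M$. Then $\Gamma=2M^2(\mathbb E\sinh^2\psi-1)$. Thus a translate of $\psi$ is admissible exactly when $\Gamma(\psi)=0$.

Order the three sample points, and let $s,t$ be the successive increments of $\psi$. Symmetrization gives $3\Gamma=\mathbb EH(s,t)$, where
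$$H(s,t)=\cosh(2s+t)+\cosh(s+2t)+\cosh(s-t)-3[\cosh s+\cosh t+\cosh(s+t)].$$
Only even total degrees occur in its Taylor series. For even $i+j\ge2$, the coefficient of $s^it^j$ is
$$\frac{2^i+2^j+(-1)^j-3-3\cdot\mathbf 1\{ij=0\}}{i!\,j!}\ge0,$$
and the coefficient of $s^4$ is positive.

Suppose $\psi_0$ is not monotone, and put $\tilde\psi(y)=\int_0^y|\dot\psi_0|$. Its increments satisfy $\tilde s\ge|s|$ and $\tilde t\ge|t|$, with $\tilde s>|s|$ on an event of positive probability. So $\Gamma(\tilde\psi)>0$. Since $\Gamma(0)=-2$, some $a\in(0,1)$ has $\Gamma(a\tilde\psi)=0$. An admissible translate then has energy $a^2\mathcal E(\psi_0)<\mathcal E(\psi_0)$, a contradiction. After changing the sign of $h$ if necessary, $\psi_0$ is nondecreasing.

**Step 5: strict monotonicity at positive $\epsilon$.** We have uniform convergence
$$\epsilon^{-3}b\to b_0=\rho\cosh\psi_0\,(\beta_0-\lambda_0\sinh\psi_0).$$
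Passing to the limit in (14), and weakly in (12), gives
$$J_0(Y):=\int_0^Yb_0=\tfrac23\rho(Y)^2\dot\psi_0(Y),\qquad J_0(0)=J_0(1)=0.$$
As $\psi_0$ is nonconstant, $b_0$ takes both signs. Its last factor is nonincreasing, so $b_0(0)>0>b_0(1)$ and it changes sign once. Consequently $J_0(Y)\ge c\min(Y,1-Y)$.

By (14), eventually $\epsilon^{-3}J\ge c\epsilon/2$ on $I_\epsilon$. Equation (13) then gives $\dot\psi\ge0$ on $I$ and, with a smaller $c$, $\dot\psi\ge c\epsilon$ on $I_\epsilon$. Applying (10), first on $(\epsilon/2,\epsilon)$ and then on $(0,\epsilon/2]$, extends such a lower bound to the left end. The right end is identical. Thus $\phi$ is strictly increasing and bi-Lipschitz.

Finally, $\sinh\psi_0$ is $C^1$ and nonconstant, with derivative zero at $0$. It is not affine, so the squared correlation with $g$ converges to a number below one. Every sequence of minimizers with $\epsilon\to0$ has a subsequence with these two properties, which proves (d). ∎

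### A.6 Proof of Theorem 4.7

Put $f=h+u$, $s=\mathbb E[|u|^2\mid g]$ and $\sigma=\|u\|^2$. The numerator for $f$ is $\tilde N_x(f(x))$, where $\tilde N_x=N_x+Ks(x)$. The denominator has conditional mean $B=D+s+\sigma$ given $g$.

The function $\sqrt{\tilde N_x(z)}$ is convex in $z$. Conditional Cauchy–Schwarz and Jensen's inequality therefore give
$$L(f)\ge\int\frac{\big(\mathbb E[\tilde N_x(f)^{1/2}\mid g]\big)^2}{B}\ge\int\frac{N+Ks}{B}.$$
Use $r\le C_1^2\epsilon^2d_+$, $B\ge1+\sigma$, the symmetry of $K$, and $K(1/B)\ge d^2/KB$. These yield
$$L(f)-L(h)\ge\int\frac{Ks-r(s+\sigma)}B\ge\int s\,\frac{d^2}{KB}-2C_1^2\epsilon^2d_+\frac\sigma{1+\sigma}.$$
For (a), substitute $KB\le\int B=2(1+\sigma)$. For (b), substitute $KB\le Md+2\sigma\le2Md$. ∎

### A.7 Proof of Proposition 5.1

The function $g$ is $C^1$, and $\nu([0,t])=t^\alpha$ on $[0,1]$. Hence $d_-=\epsilon^\alpha$ and $d_+\le2\alpha\epsilon$. Let $h$ be the normalization of $g$. Both positive assertions follow from Theorem 4.7. Pairs with $g,g'\in[1/3,2/3]$ also show that $L(h)\ge\lambda\ge c\epsilon^3$.

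**Failure of global minimality.** Take $u=e^{-g/\epsilon}\operatorname{sign}(x_1)\in\mathcal F_{skew}(g)$. When $K=1$ we have $|u-u'|\le(1+e)|u|$. The integrand of $L(u)$ is thus at most $14d\min(1,u^2/\|u\|^2)$, and $\|u\|^2\ge e^{-2}\epsilon^\alpha$. Splitting the integral at $g=2\alpha\epsilon\log(1/\epsilon)$ gives
$$L(u)=O\big((\epsilon\log(1/\epsilon))^{2\alpha}\big).$$
For $\alpha>3/2$ and small $\epsilon$, this is less than $L(h)$. The claim follows because $L(h+tu)\to L(u)$ as $t\to\infty$.

**Failure of local minimality.** Take $u=\mathbf 1\{g\le\epsilon\}\operatorname{sign}(x_1)$. By reflection, $L(h+tu)$ is even in $t$. The first integrand in (3) is bounded and is supported on $g,g'\le2\epsilon$. Therefore
$$Q(u)\le C\epsilon^{2\alpha}-c\epsilon^{3+\alpha},$$
which is negative for $\alpha>3$ and small $\epsilon$.

**The original hypotheses.** For the unnormalized choice $h=g$, Assumption 4.10 of Zhang et al. holds with both Lipschitz constants equal to one. Their Assumption 4.11 bounds $\epsilon$ by a positive constant independent of $R$. Their Assumption 4.12 requires
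$$\epsilon\,\frac{\int K(g-g')\,d\mu'}{\int K(g-g')^2\,d\mu'}<\operatorname{vol}(\mathcal X).$$
The window $[g-\epsilon,g+\epsilon]\cap[0,1]$ has length at least $\epsilon$. On its upper half, the density of $\nu$ is at least $2^{1-\alpha}$ times its maximum over the window. The denominator is therefore at least $c_\alpha\epsilon^2d$, while the numerator is at most $\epsilon d$. The left side is at most $1/c_\alpha$, so the condition holds for large $R$. ∎
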